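\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Gradient Complexity of Client-Server Optimization\\ whose States Reveal Only the Aggregate Objective}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Private distributed learning aims to reveal the sum of the clients' objectives and nothing about how that sum is split among them. We determine how many gradient evaluations this costs when the adversary sees the states at which gradients are evaluated. Consider $C$ clients with smooth, possibly non-convex objectives on $\R^D$. Let $\kappa$ be the smoothness constant times the initial gap, divided by the squared target gradient norm. For constant statistical leakage and $D\gtrsim\kappa\log(C\kappa)$, the optimal cost is $\tilde\Theta(C+\kappa\min\{C,D\kappa\})$ if the adversary knows which client evaluates each gradient, and $\tilde\Theta(C+\kappa\sqrt{C\min\{C,D\}})$ if it does not. Without privacy, $O(C+\kappa\sqrt C)$ evaluations suffice. In high dimension, privacy therefore removes the whole benefit of sampling clients. The lower bounds hold for every randomized first-order protocol, even one run by a trusted party. The upper bounds use two non-colluding servers. For smooth convex objectives on a ball we show that a similar transition occurs at $D\approx C$, up to factors polynomial in the inverse accuracy and a logarithm.
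\end{abstract}

\section{Introduction}
Consider $C$ clients, where client $h$ holds a private function $f_h:\R^D\to\R$ with Lipschitz gradient. A group of parameter servers sends states to the clients and uses their gradients to solve
\begin{equation}
\min_x\; f(x):=\frac1C\sum_{h=1}^C f_h(x).
\end{equation}
We ask how many gradient evaluations are needed if the execution may reveal the aggregate $f$ and nothing else about $f_1,\dots,f_C$.

Gade and Vaidya \cite{gv1} proposed a multi-server architecture for private learning. Clients connect to the servers intermittently and disguise their gradients by random, possibly negative weights. They prove convergence when every client contributes in every cycle, and they leave the analysis of privacy for later. Their subsequent report \cite{gv2} states the goal that we adopt: an adversary who sees all the states should be unable to distinguish two collections of objectives with the same sum. A statistical version appears in \cite{gupta}. Secure aggregation \cite{bonawitz,prio} attains this goal if every client takes part in every step.

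Efficient methods sample the clients instead. Let the gradients be $N$-Lipschitz, let $f(0)-\inf f\le\Gamma$, and put $\kappa=N\Gamma/\epsilon^2$. Gradient descent finds a point with $\|\nabla f\|\le\epsilon$ using $O(C\kappa)$ evaluations, while variance reduction needs only $O(C+\kappa\sqrt C)$ \cite{spider}. However, the states of a sampled method contain its sampling errors, and these depend on the individual functions. Encrypting the uploads does not remove them.

We determine how much of the saving can be kept. For constant leakage and $D\gtrsim\kappa\log(C\kappa)$, the optimal number of evaluations is as follows, where $\tilde\Theta$ hides logarithms of $C$ and $\kappa$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{ll}
\hline
The adversary sees & Gradient evaluations\\
\hline
the states, and which client evaluates each one & $\tilde\Theta\big(C+\kappa\min\{C,D\kappa\}\big)$\\
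the states only & $\tilde\Theta\big(C+\kappa\sqrt{C\min\{C,D\}}\big)$\\
\hline
\end{tabular}
\end{center}
The lower bounds lose no logarithms and allow arbitrary secure computation. In this range of $D$, contacting every client at every step is optimal up to a constant once $D\ge C/\kappa$. Hiding the participants moves this threshold to about $C$. The upper bounds use two non-colluding servers. In the second row one of them is a relay that picks the clients and never sees the states. Section~\ref{sec:convex} gives a coarser version of the transition for convex objectives.

The closest earlier work concerns secure aggregation over many rounds. Lam \textit{et al.} \cite{lam} and So \textit{et al.} \cite{so} show that sums over changing cohorts expose individual updates. So \textit{et al.} also characterize the cohort selections that meet a criterion on linear combinations of exact sums of fixed models. These results do not cover protocols that add noise or keep intermediate sums secret, and they do not bound the cost of optimization from below. Menart and Nikolov \cite{menart} prove dimension-dependent gradient lower bounds under a different requirement, differential privacy of the oracle. For a single mean estimate, it is known that making the answer independent of the particular sample has a cost that grows with the dimension \cite{stable,hopkins}. To our knowledge, tight bounds for the present question were not known.

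We use several known ideas. The algorithm combines recursive gradient estimates and normalized steps \cite{sarah,spider} with one-bit mean estimation \cite{djw,fgv} or with binary-tree noise \cite{dnpr,css}. Related combinations appear in differentially private optimization \cite{tran,arora}. The lower bounds use randomly rotated chains \cite{ws,carmon} and a correlation test in the spirit of fingerprinting \cite{buv}. The new ingredient is a chain in which every link has two nearly equal candidate keys. Each client holds a combination of the two with one negative weight, and only the sum over all clients singles out the true key. Either key opens the link, but using the wrong one shows in the states.

\subsection{Organization}
Section~\ref{sec:problem} defines protocols and privacy. Section~\ref{sec:alg} describes the algorithm. Its cost is bounded in Section~\ref{sec:conv} and its privacy is proved in Section~\ref{sec:privacy}. Section~\ref{sec:lower} contains the lower bounds, and Section~\ref{sec:disc} discusses their scope. The convex case is proved in the appendix.

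\section{Problem Formulation and Assumptions}\label{sec:problem}
An \emph{instance} is a tuple $(f_1,\dots,f_C)$, and its \emph{aggregate} is the average $f$. The tuple $(f,\dots,f)$ has the same aggregate. We call it the \emph{uniform instance}.

\begin{assumption}[Smoothness]
Each $f_h$ is differentiable, and $\nabla f_h$ is $N$-Lipschitz on the decision set $\mathcal X$.
\end{assumption}

\begin{assumption}[First-Order Access]\label{as:access}
A protocol of cost $Q$ makes $Q$ queries. Query $i$ names a client $h_i$ and a state $x_i\in\mathcal X$, and its answer is $(f_{h_i}(x_i),\nabla f_{h_i}(x_i))$. The protocol then outputs a state $x_{Q+1}\in\mathcal X$. Each choice is an arbitrary measurable function of secret random coins and all earlier answers.
\end{assumption}

This covers any number of servers, any topology, any weights and any secure computation on the answers. In particular it covers the algorithm of \cite{gv1}.

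\begin{definition}[Privacy]
In the \emph{anonymous} setting, the \emph{record} of an execution is $(x_1,\dots,x_{Q+1})$. In the \emph{identified} setting it also contains $(h_1,\dots,h_Q)$. A protocol is \emph{$\delta$-private} if, for any two instances with the same aggregate, the laws of the records are within total variation distance $\delta$. Privacy of a server's entire view is defined in the same way.
\end{definition}

A protocol that is private in the identified setting is also private in the anonymous one. We consider two problems. A protocol \emph{solves} a problem if it succeeds with probability at least $2/3$ on every instance.

\begin{problem}[Non-Convex Learning]\label{pr:nc}
Let $\mathcal X=\R^D$ and $f(0)-\inf f\le\Gamma$. Find $x$ with $\|\nabla f(x)\|\le\epsilon$. Here $\kappa=N\Gamma/\epsilon^2$.
\end{problem}

\begin{problem}[Convex Learning]\label{pr:cvx}
Let $\mathcal X$ be the ball of radius $\rho$ around $0$, let each $f_h$ be convex on $\mathcal X$, and let $\|\nabla f(0)\|\le L$ for a public $L\ge 2N\rho$. Find $x$ with $f(x)-\min_{\mathcal X}f\le\epsilon$. Here $\kappa=N\rho^2/\epsilon$.
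\end{problem}

No cost bound depends on $L$, which only sets the size of the masks below. The next assumption is used by the algorithms and not by the lower bounds.

\begin{assumption}[Servers]\label{as:servers}
There are two servers, $S_1$ and $S_2$, and all links are private. All parties follow the protocol, and a server does not collude with any other party. For the anonymous algorithm, the clients and $S_1$ share a random string, and $S_2$ sees neither this string nor the record.
\end{assumption}

\subsection{Notation}
After rescaling, we take $N=\epsilon=1$ and $\Gamma=\kappa$ in Problem~\ref{pr:nc}, and $N=\rho=1$ and $\epsilon=1/\kappa$ in Problem~\ref{pr:cvx}. Throughout, $C\ge100$, $\kappa\ge2$ and $0<\delta\le1/2$. Norms are Euclidean or operator norms. The symbols $c,c',c_1,\dots$ and the constants in $O(\cdot)$ and $\gtrsim$ are absolute. We write $[\xi]$ for the point of $[-1,1]$ nearest to $\xi$.

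\section{Interleaved Aggregation and Sampled Descent Algorithm}\label{sec:alg}
The algorithm keeps an estimate $\hat g_k$ of $\nabla f(x_k)$. In Sections~\ref{sec:alg}--\ref{sec:privacy} the index $k$ counts descent steps. With $x_0=0$, $\eta=1/10$ and $K=\lceil100\kappa\rceil$, the update is
\begin{equation}\label{eq:step}
x_{k+1}=x_k-\eta\,\hat g_k/\|\hat g_k\|\qquad(x_{k+1}=x_k\text{ if }\hat g_k=0).
\end{equation}
Every $\Delta$ steps, an \emph{aggregation step} obtains $\nabla f(x_k)$ exactly from all clients. Every other step is a \emph{sampled step}, in which $M$ clients are drawn uniformly and independently, and each computes $\nabla f_h(x_k)-\nabla f_h(x_{k-1})$.

\begin{algorithm}[h]
\caption{Interleaved Aggregation and Sampled Descent}\label{alg}
\begin{algorithmic}[1]
\For{$k=0$ to $K-1$}
\If{$\Delta$ divides $k$}
\State $\hat g_k=\nabla f(x_k)$ \Comment{Aggregation step, $C$ evaluations}
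\Else
\State Compute $\hat g_k$ by Eq.~\eqref{eq:tree} or Eq.~\eqref{eq:sign} \Comment{Sampled step, $2M$ evaluations}
\EndIf
\State Compute $x_{k+1}$ by Eq.~\eqref{eq:step}
\EndFor
\State Output one of $x_0,\dots,x_{K-1}$, chosen uniformly
\end{algorithmic}
\end{algorithm}

Vectors are masked by adding fresh uniform numbers modulo a public modulus. We have $\|x_k\|\le\eta K$ and $\|\nabla f(x_k)\|\le\sqrt{2\kappa}+\eta K$, and gradient differences have norm at most $\eta$. So every quantity that is decoded has a public bound, apart from Gaussian noise. We take the modulus so large that bounded quantities are always decoded correctly, and all noisy ones are decoded correctly with probability at least $0.99$.

\subsubsection*{Identified Clients}
A client \emph{shares} a vector by sending a fresh mask to $S_1$ and the vector minus the mask to $S_2$. In an aggregation step all clients share their gradients, and each server announces the sum of its shares.

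In a sampled step the clients are drawn publicly and share their gradient differences. Let $d_k$ be the average of these differences, and let $k^-$ be $k$ with its lowest nonzero binary digit cleared. Each server sums its shares from steps $k^-+1,\dots,k$, adds $M$ times a fresh $\mathcal N(0,\nu^2I)$ vector, and announces the result. Decoding and dividing by $M$ gives the \emph{release} $Y_k$, and the estimate is
\begin{equation}\label{eq:tree}
\hat g_k=\hat g_{k^-}+Y_k,\qquad Y_k=\sum_{k^-<j\le k}d_j+\mathcal N(0,2\nu^2I).
\end{equation}
We put $\ell=1+\lfloor\log_2K\rfloor$, $\nu^2=\eta^2/(32\ell D)$ and $M=\lceil32\ell^2DK/\delta^2\rceil$. We take $\Delta=K$ if $2M<C$, and $\Delta=1$ otherwise.

\subsubsection*{Anonymous Clients}
Here $S_1$ holds the states. The server $S_2$ draws the clients and relays all messages, which are masked using the shared string. Signs are masked by uniform weights $\pm1$. In an aggregation step, $S_2$ forwards only the sum of the masked gradients.

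Let $B^2=2\ln(100CK/\delta)$. In a sampled step, each drawn client $h$ receives a fresh uniform $r\in\{\pm1\}^D$. It returns a single random sign $W$ with mean $[\xi_h]$, where
\[
\xi_h=\frac{\ip{r}{\nabla f_h(x_k)-\nabla f_h(x_{k-1})}}{B\eta}.
\]
From the $M$ pairs $(r_j,W_j)$, the server $S_1$ forms
\begin{equation}\label{eq:sign}
\hat g_k=\hat g_{k-1}+\frac{B\eta}{M}\sum_{j=1}^MW_jr_j .
\end{equation}
If $C\le B^2D$ we take $\Delta=1$. Otherwise we take $\Delta=\lfloor\sqrt{C/(B^2D)}\rfloor$ and $M=\lceil16\Delta B^2D\rceil$, so that $M\le17\sqrt{CB^2D}\le17C$.

\section{Convergence Results}\label{sec:conv}
We begin with the standard descent estimate and the properties of a sign upload.

\begin{lemma}\label{lem:descent}
If $\E\|\hat g_k-\nabla f(x_k)\|\le\eta/2$ for all $k<K$, then the output $\hat x$ satisfies $\|\nabla f(\hat x)\|\le1$ with probability at least $3/4$.
\end{lemma}
\begin{proof}
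Smoothness and Eq.~\eqref{eq:step} give
\[
f(x_{k+1})\le f(x_k)-\eta\|\nabla f(x_k)\|+2\eta\|\hat g_k-\nabla f(x_k)\|+\eta^2/2 .
\]
Summing over $k$ yields $\E\|\nabla f(\hat x)\|\le\kappa/(\eta K)+\eta+\eta/2\le1/4$. Markov's inequality completes the proof.
\end{proof}

\begin{lemma}\label{lem:sign}
Fix $x_k$ and $x_{k-1}$, and let $(r,W)$ come from a uniformly random client.
\begin{enumerate}
\item[(a)] The mean of $B\eta Wr$ is within $B\eta\sqrt D\,e^{-B^2/2}$ of $\nabla f(x_k)-\nabla f(x_{k-1})$.
\item[(b)] The law of $(r,W)$ is within total variation distance $e^{-B^2/2}$ of its law under the uniform instance.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $\bar\xi$ be the average of the $\xi_h$. It is also the value of each $\xi_h$ under the uniform instance. For $\xi=\xi_h$ or $\xi=\bar\xi$, Hoeffding's inequality gives
\[
\E_r\big|\xi-[\xi]\big|\le\int_1^\infty2e^{-B^2t^2/2}\,dt\le e^{-B^2/2}.
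\]
Part (a) follows because $\|r\|=\sqrt D$ and $\E_r(B\eta\bar\xi r)=\nabla f(x_k)-\nabla f(x_{k-1})$. The distance in (b) equals $\frac12\E_r\big|\frac1C\sum_h[\xi_h]-[\bar\xi]\big|$. Comparing both terms with $\bar\xi$ bounds it by $e^{-B^2/2}$.
\end{proof}

\begin{theorem}\label{th:upper}
Algorithm~\ref{alg} solves Problem~\ref{pr:nc} in every dimension $D$, with cost
\begin{align*}
Q&=O\big(C+\kappa\min\{C,\;\delta^{-2}D\kappa\log^2\kappa\}\big)&&\text{for identified clients},\\
Q&=O\big(C+\kappa\sqrt{C\min\{C,\;D\log(C\kappa/\delta)\}}\big)&&\text{for anonymous clients}.
\end{align*}
\end{theorem}
\begin{proof}
If $\Delta=1$, the estimates are exact and the cost is $CK$. Otherwise the cost is at most $C\lceil K/\Delta\rceil+2MK$. Our choices of $\Delta$ and $M$ give the stated bounds. We check the hypothesis of Lemma~\ref{lem:descent} for the process with exact decoding. The success probability is then at least $0.74$.

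For identified clients, the errors $d_j-(\nabla f(x_j)-\nabla f(x_{j-1}))$ are martingale differences with second moment at most $\eta^2/M$. By Eq.~\eqref{eq:tree}, $\hat g_k$ equals $\nabla f(0)+\sum_{j\le k}d_j$ plus at most $\ell$ independent noise vectors. Hence
\[
\E\|\hat g_k-\nabla f(x_k)\|\le\eta\sqrt{K/M}+\nu\sqrt{2\ell D}\le\eta/2 .
\]

For anonymous clients, fewer than $\Delta$ sampled steps have occurred since the last aggregation step. Each vector $B\eta Wr$ has norm $B\eta\sqrt D$. So the martingale part of the error has second moment at most $\Delta B^2\eta^2D/M\le\eta^2/16$. By Lemma~\ref{lem:sign}(a), the remaining part has norm at most $\Delta B\eta\sqrt D\,e^{-B^2/2}\le\eta\sqrt C\,e^{-B^2/2}\le\eta/4$.
\end{proof}

\section{Privacy}\label{sec:privacy}
To prove $\delta$-privacy, it is enough to show that a view is within distance $\delta/2$ of the same view under the uniform instance. The following lemma is also used in the appendix.

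\begin{lemma}\label{lem:gauss}
Consider a protocol with identified clients that uses the instance only through aggregation steps and releases $Y_k=U_k+\mathcal N(0,2\nu^2I)$ formed from shares as above. Suppose that $U_k$ is determined by the instance and the public states and identities. Let $\bar U_k$ be the same expression with every $f_h$ replaced by $f$. If $\sum_k\E\|U_k-\bar U_k\|^2\le\delta^2\nu^2$ for every instance, then the view of each server is $\delta$-private.
\end{lemma}
\begin{proof}
Fix a server. Each share it receives is uniform given its earlier view. The other server's announcements are determined by its own data and the decoded totals. An aggregation step gives a total that depends only on $f$ and the state. Given the earlier view and the server's own noise, $Y_k$ is a known translate of $\mathcal N(U_k,\nu^2I)$, followed by a modular reduction that cannot increase divergence. By the chain rule, the Kullback--Leibler divergence of the view from the view under the uniform instance is at most
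\[
\sum_k\frac{\E\|U_k-\bar U_k\|^2}{2\nu^2}\le\frac{\delta^2}2 .
\]
Pinsker's inequality bounds the total variation distance by $\delta/2$.
\end{proof}

\begin{theorem}\label{th:privacy}
Under Assumption~\ref{as:servers}, each version of Algorithm~\ref{alg} is $\delta$-private in its setting, and so is the entire view of each server.
\end{theorem}
\begin{proof}
For identified clients, each index $j$ lies in at most $\ell$ of the dyadic intervals $(k^-,k]$. By the martingale property,
\[
\sum_k\E\|U_k-\bar U_k\|^2\le\ell K\eta^2/M\le\delta^2\nu^2,
\]
and Lemma~\ref{lem:gauss} applies.

For anonymous clients, $S_2$ sees its own draws and independent uniform messages, on a fixed schedule. The view of $S_1$ depends on the instance only through exact values of $\nabla f$ and at most $17CK$ pairs $(r,W)$. Couple it with the view under the uniform instance, one pair at a time, using Lemma~\ref{lem:sign}(b). The views differ with probability at most $17CKe^{-B^2/2}\le\delta/2$.

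In both settings the record is a function of the view of $S_1$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}
We use the standard fact that a uniform unit vector $u$ in a subspace of dimension $d'$ satisfies, for every fixed $w$ and $a>0$,
\begin{equation}\label{eq:sphere}
\E\ip uw^2\le\|w\|^2/d',\qquad \Pr\big(|\ip uw|\ge a\big)\le2\exp\big(-d'a^2/(2\|w\|^2)\big).
\end{equation}
The additive term $C$ is needed even without privacy.

\begin{claim}\label{cl:C}
Every protocol that solves Problem~\ref{pr:nc} or Problem~\ref{pr:cvx} has $Q\ge C/3$.
\end{claim}
\begin{proof}
Give every client $\frac12\|x\|^2$. Add $2Cb\,x[1]$ to the function of one uniformly random client, where $b$ is a uniform sign and $x[1]$ is the first coordinate. No output is acceptable for both signs. The special client is queried with probability at most $Q/C$, so the success probability is at most $\frac12+\frac{Q}{2C}$.
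\end{proof}

Let $n=\lfloor C/100\rfloor$, and let $m$ be the largest integer at most $\sqrt C$ that has the parity of $C$. Then $m\ge0.8\sqrt C$. A \emph{ballot} consists of a uniform sign $b$ and a vector $\sigma\in\{\pm1\}^C$ that is uniform subject to $\sum_h\sigma_h=bm$.

\begin{lemma}\label{lem:ballot}
Suppose that $n$ distinct entries of a ballot are read adaptively. Given $b=\pm1$, the string of signs read has a law $P_\pm$ that does not depend on the reading rule. Moreover $\sum_s\min\{P_+(s),P_-(s)\}\ge0.8$.
\end{lemma}
\begin{proof}
By exchangeability, $P_\pm$ is the law of $n$ draws without replacement. After any history of fewer than $n$ draws, the two conditional probabilities of $+1$ lie in $[0.44,0.56]$ and differ by at most $m/(0.99C)$. Each draw therefore contributes at most $5/C$ to the Kullback--Leibler divergence. By Pinsker's inequality the total variation distance is at most $\sqrt{0.025}<0.2$.
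\end{proof}

\subsubsection*{The Hard Instance}
Let $d=\lfloor D/2\rfloor$ and write $x=(w,z)\in\R^{D-d}\times\R^d$. Fix an integer $1\le T\le d/2$ and a number $\theta\in(0,1)$, and put $\bar\theta=\sqrt{1-\theta^2}$. Draw uniformly random orthonormal vectors $u_1,\dots,u_T\in\R^{D-d}$, and write $y_t=\ip{u_t}w$. For each $t\le T$, independently draw a ballot $(b_t,\sigma_t)$ and a uniformly random orthonormal pair $a_t,e_t\in\R^d$. Define
\begin{equation}\label{eq:keys}
p_t=\bar\theta a_t+b_t\theta e_t,\qquad v_t=-\theta a_t+b_t\bar\theta e_t,\qquad p_{h,t}=\bar\theta a_t+\frac Cm\sigma_{h,t}\,\theta e_t .
\end{equation}
The vector $p_{h,t}$ combines the two candidates $\bar\theta a_t\pm\theta e_t$ with weights $\frac12\pm\frac{C\sigma_{h,t}}{2m}$. Its average over $h$ is the true \emph{key} $p_t$, and its norm is at most $H:=1+2\sqrt C\,\theta$. The pair $(p_t,v_t)$ is a uniformly random orthonormal pair, independent of the ballot. The aggregate will not depend on $v_t$. We will use the identity
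\begin{equation}\label{eq:identity}
b_te_t=\theta p_t+\bar\theta v_t .
\end{equation}

Fix a nondecreasing $C^\infty$ function $\Psi$ that equals $0$ on $(-\infty,0]$ and $1$ on $[1,\infty)$. Let $c_1=2+2\sup\Psi'\ge4$, and put
\begin{gather*}
\chi(a)=\Psi(2-a),\qquad \Pi(z)=\chi(\|z\|/c_1)\,z,\qquad \Phi(y)=3(y+2)\Psi(y+2)\Psi(3-y),\\
A(y)=\int_{-\infty}^y\Psi(a-1)\Psi(5-a)\,da,\qquad \Omega_t=\Psi\Big(1-\sum_{j<t}\Psi(4-y_j)\Big).
\end{gather*}
The Jacobian of $\Pi$ has norm at most $c_1-1$. The function $\Phi$ is nonnegative, is nondecreasing on $(-\infty,2]$, and has slope $3$ on $[-1,2]$. The function $A$ is bounded, vanishes on $(-\infty,1]$, and has slope $1$ on $[2,4]$. With $\lambda$ and $R$ to be chosen, define
\begin{align}
E_h(x)&=\sum_{t=1}^T\Omega_t\Big(\Psi(3-y_t)\,\ip{p_{h,t}}{\Pi(z)}+\Phi(y_t)\,\chi\big(8\|z-p_t\|\big)\Big),\label{eq:E}\\
F_h(x)&=\tfrac12\|x\|^2-\chi(\|w\|/R)\Big(\lambda\sum_{t=1}^TA(y_t)+E_h(x)\Big).\label{eq:F}
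\end{align}
The averages $E$ and $F$ over $h$ are obtained by replacing $p_{h,t}$ with $p_t$. At the first unfinished link $t$, the first term in Eq.~\eqref{eq:E} draws $z$ towards the key. The second term pushes $y_t$ forward, but only when $z$ is within $1/4$ of the key.

\begin{lemma}\label{lem:hard}
There are absolute constants $\lambda$ and $c_2$, and a radius $R=O(\sqrt T)$, such that:
\begin{enumerate}
\item[(a)] each $\nabla F_h$ is $c_2H$-Lipschitz, and $F(0)-\inf F\le c_2T$;
\item[(b)] if $\|\nabla F(x)\|\le1/8$, then $\|w\|<R$ and $y_T\ge4$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $O_t=\{x: y_t<3,\ \sum_{j<t}\Psi(4-y_j)<1\}$. These open sets are disjoint, because $y_t<3$ gives $\Psi(4-y_t)=1$. Outside $O_t$, the $t$-th summand of $E_h$ vanishes with all its derivatives.

Since $\Psi\ge0$, we have $(\Psi')^2\le2\sup|\Psi''|\cdot\Psi$. Hence the gradient of $\sum_{j<t}\Psi(4-y_j)$ has norm $O(1)$ on $O_t$. Its Hessian is diagonal in the $y_j$ and also has norm $O(1)$. It follows that $E_h$ and its first two derivatives are $O(H)$ everywhere, and that those of $E$ are $O(1)$. Fix an absolute constant $\lambda\ge5+\sup\|\nabla E\|$.

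The sum $\sum_tA(y_t)$ has value $O(T)$, gradient $O(\sqrt T)$ and Hessian $O(1)$. The factor $\chi(\|w\|/R)$ has gradient $O(1/R)$ and Hessian $O(1/R^2)$. This proves (a) for every $R\ge\sqrt T$. It also shows that $\|\nabla_wF-w\|\le c_3\sqrt T$, with $c_3$ independent of such $R$. Take $R=(c_3+1)\sqrt T$.

Now let $\|\nabla F(x)\|\le1/8$. Then $\|w\|<R$, so $\chi(\|w\|/R)=1$ near $x$. Suppose that some $y_t$ is below $4$, and take the first such $t$. If $y_t\ge2$, then $\ip{\nabla_wF}{u_t}\le4-\lambda+\sup\|\nabla E\|\le-1$, a contradiction.

If $y_t<2$, then $x\in O_t$ and $\Omega_t=1$. For $\|z\|\ge c_1$ we would have $\|\nabla_zF\|\ge c_1-(c_1-1)=1$. So $\|z\|<c_1$, and $\Pi$ is the identity near $z$. Since $\Phi\ge0$ and $\chi$ is nonincreasing, $\nabla_zF=\alpha(z-p_t)$ for some $\alpha\ge1$. Thus $\|z-p_t\|\le1/8$ and $\chi(8\|z-p_t\|)=1$. But then $\ip{\nabla_wF}{u_t}=y_t-\Phi'(y_t)\le-1$, again a contradiction.
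\end{proof}

\begin{theorem}\label{th:lower}
There are absolute constants $c,c'>0$ with the following property. If $D\ge c'\kappa\log(C\kappa)$, then every $\frac12$-private protocol that satisfies Assumption~\ref{as:access} and solves Problem~\ref{pr:nc} has
\begin{align*}
Q&\ge c\big(C+\kappa\min\{C,D\kappa\}\big)&&\text{in the identified setting},\\
Q&\ge c\big(C+\kappa\sqrt{C\min\{C,D\}}\big)&&\text{in the anonymous setting}.
\end{align*}
\end{theorem}
\begin{proof}
\emph{Step 1: Parameters.} Put $\beta=\sqrt{500/d}$. For a small constant $c_4\le1$, take
\begin{align*}
T&=\lfloor c_4\kappa\min\{1,\kappa D/C\}\rfloor,&\theta&=400\beta/\sqrt T&&\text{(identified)},\\
T&=\lfloor c_4\kappa\min\{1,\sqrt{D/C}\}\rfloor,&\theta&=400\beta&&\text{(anonymous)}.
\end{align*}
In both cases the claimed bound has order $C(1+T)$. By Claim~\ref{cl:C} we may assume $T\ge10^6$. We suppose that $Q\le nT/10$ and derive a contradiction.

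In both cases $TH=O(\sqrt{c_4}\,\kappa)$, so we can fix $c_4$ with $64c_2^2TH\le\kappa$. By Lemma~\ref{lem:hard}(a), the functions $f_h(x)=64c_2H\,F_h(x/(8c_2H))$ then form an instance of Problem~\ref{pr:nc}. Undoing this fixed scaling, we regard the protocol as querying the $F_h$ and seeking a point with $\|\nabla F\|\le1/8$. Let
\[
\Lambda=\ln(200T(Q+1)),\qquad \varsigma^2=\frac1{128\Lambda},\qquad V=(8\theta^2+2\beta^2)T .
\]
We have $T\le\kappa$, $\Lambda=O(\log(C\kappa))$ and $V=O(T/d)$. So a large enough $c'$ ensures
\begin{equation}\label{eq:conds}
d\ge2T,\qquad d\ge16R^2\Lambda,\qquad \sqrt V\le\varsigma/16,
\end{equation}
and in particular $\theta<1$.

\medskip\emph{Step 2: Stages.} Let $\tilde p_t=p_t+\gamma_t$, where the $\gamma_t\sim\mathcal N(0,\varsigma^2I)$ are independent of each other and of everything else. They serve only the analysis. Given the states $x_i=(w_i,z_i)$ of an execution, put $i_0=1$ and
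\[
i_t=\min\{i\ge i_{t-1}:\ \|z_i\|\le2,\ \ip{\tilde p_t}{z_i}\ge1/2\},
\]
with $i_t=\infty$ if there is no such $i\le Q+1$. \emph{Stage $t$} consists of the queries with $i_{t-1}\le i<i_t$. Let $I_t$ be the indicator that $i_t$ is finite and the stage has at most $n$ queries.

List the first $n$ distinct clients queried in stage $t$. If there are fewer, complete the list with the smallest unused indices. Let $s_t$ be the string of their entries in $\sigma_t$, and put
\[
\omega_t=\min\Big\{1,\frac{P_{-b_t}(s_t)}{P_{b_t}(s_t)}\Big\},\qquad \zeta_t=\ip{v_t}{z_{i_t}},\qquad Z_t=\ip{e_t}{z_{i_t}},
\]
with $\zeta_t=Z_t=0$ if $i_t=\infty$.

\medskip\emph{Step 3: Consequences of privacy.} Consider the two tests
\begin{equation}\label{eq:tests}
\sum_t\zeta_t^2\le\beta^2T,\qquad\Big|\sum_tI_t\omega_t\zeta_t\Big|\le\frac{\theta T}{400}.
\end{equation}
First run the protocol on the uniform instance $(F,\dots,F)$. Condition on the coins and on all $u_t,p_t,\gamma_t,\sigma_t$. This fixes the execution and all $i_t,I_t,\omega_t$, while the $v_t$ remain independent uniform unit vectors in $p_t^\perp$. By Eq.~\eqref{eq:sphere}, the $\zeta_t$ are independent and centered, with variance at most $4/(d-1)\le\beta^2/100$. So the first test fails with probability at most $0.01$.

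In the anonymous setting the first test implies the second, by the Cauchy--Schwarz inequality, and it does not involve the identities. In the identified setting $\theta T/400=\beta\sqrt T$, so the second test fails with probability at most $0.01$ by Chebyshev's inequality.

Thus, in either setting, once the random vectors and ballots are fixed, passing both tests is a property of the record. We apply privacy for each fixed choice and then average. On the instance $(F_1,\dots,F_C)$, the protocol passes both tests and succeeds with probability at least $2/3-1/2-0.02>0.14$.

\medskip\emph{Step 4: A simulated execution.} Let $F_h^{[t]}$ be obtained from Eqs.~\eqref{eq:E} and \eqref{eq:F} by replacing $y_t,\dots,y_T$ and $\chi(8\|z-p_t\|)$ with $0$. This makes $\Omega_j=0$ for $j>t$. So $F_h^{[t]}$ involves only $p_{h,t}$ and data with index below $t$. In the \emph{simulated execution}, which uses the same coins, queries in stage $t$ are answered from $F_h^{[t]}$, and queries with $i\ge i_T$ are answered from $F_h$. Call it \emph{typical} if, for all $t$ and all $i\le\min\{i_t,Q+1\}$,
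\[
\|w_i\|\le2R\ \Rightarrow\ |\ip{u_t}{w_i}|<1,\qquad\quad\|z_i\|\le2\ \Rightarrow\ |\ip{\gamma_t}{z_i}|<1/4 .
\]
The states with $i\le i_t$ agree with those of the execution in which stage $t$ never ends. That execution involves neither $\gamma_t$ nor $u_t,\dots,u_T$. Given $u_1,\dots,u_{t-1}$, the vector $u_t$ is uniform in a subspace of dimension at least $d/2$. By Eqs.~\eqref{eq:sphere} and \eqref{eq:conds} and the Gaussian tail bound, each implication fails with probability at most $2e^{-\Lambda}$. So the simulated execution is typical with probability at least $0.98$.

Consider a query in stage $t$ of a typical execution. It has $\|z_i-p_t\|>1/4$, since otherwise $\|z_i\|\le2$ and $\ip{\tilde p_t}{z_i}>3/4-1/4$. It also has either $\|w_i\|>2R$, or $|y_j|<1$ for all $j\ge t$. Hence $F_h=F_h^{[t]}$ near $x_i$. By induction on $i$, a typical simulated execution coincides with the true one.

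If such an execution succeeds, Lemma~\ref{lem:hard}(b) and typicality force $i_T<Q+1$. Then every stage ends, and $\ip{p_t}{z_{i_t}}\ge1/4$ for every $t$. Also at most $Q/n\le T/10$ stages have $I_t=0$.

\medskip\emph{Step 5: Short stages cannot follow the majority.} In the simulated execution, put
\[
G_t=I_tZ_t\,\mathbf 1\Big\{\sum_{j\le t}Z_j^2\le V\Big\},\qquad X_t=b_t\omega_tG_t .
\]
Then $\sum_tX_t^2\le V$ always. Let $\mathcal F_t$ be generated by the coins, all the vectors $u_j,a_j,e_j$, and the pairs $(\sigma_j,\gamma_j)$ with $j\le t$. The variables $i_t,I_t,\omega_t,Z_t,X_t$ are $\mathcal F_t$-measurable.

Condition on $\mathcal F_{t-1}$. An answer in stage $t$ depends on the new ballot only through the entry of the queried client. The end of the stage is decided from the states and $\tilde p_t$. Therefore, given $b_t$ and $\tilde p_t$, the string $s_t$ has law $P_{b_t}$, by Lemma~\ref{lem:ballot}. Moreover $G_t=G(s_t,\tilde p_t)$ for a function $G$ that does not depend on $b_t$ and has $|G|\le\sqrt V$.

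Given $b_t=\pm1$, the vector $\tilde p_t$ has law $\mathcal N(\bar\theta a_t\pm\theta e_t,\varsigma^2I)$. These two laws are within total variation distance $\theta/\varsigma$. Writing $\E_\pm$ for expectation under them, we obtain
\[
\E[X_t\mid\mathcal F_{t-1}]=\frac12\sum_s\min\{P_+(s),P_-(s)\}\big(\E_+G(s,\cdot)-\E_-G(s,\cdot)\big)\le\frac{\sqrt V\,\theta}{\varsigma}\le\frac\theta{16}.
\]
The martingale $\sum_t(X_t-\E[X_t\mid\mathcal F_{t-1}])$ has second moment at most $V$. Since $\theta^2T\ge(400\beta)^2$ in both settings, Chebyshev's inequality gives
\begin{equation}\label{eq:unlikely}
\Pr\Big(\sum_tX_t\ge\frac{\theta T}8\Big)\le\frac{256V}{\theta^2T^2}\le256\Big(\frac8T+\frac2{400^2}\Big)<0.01 .
\end{equation}
Also $\E[\omega_t\mid\mathcal F_{t-1}]\ge0.8$ by Lemma~\ref{lem:ballot}. The same inequality shows that $\sum_t\omega_t\ge0.7T$, except with probability at most $25/T<0.01$.

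\medskip\emph{Step 6: Conclusion.} With probability at least $0.14-0.02-0.01=0.11$, the execution is typical, succeeds, passes the tests in Eq.~\eqref{eq:tests}, and has $\sum_t\omega_t\ge0.7T$. On this event $\sum_tI_t\omega_t\ge0.6T$. By Eq.~\eqref{eq:identity},
\[
b_tZ_t=\theta\ip{p_t}{z_{i_t}}+\bar\theta\zeta_t,\qquad\text{where }1/4\le\ip{p_t}{z_{i_t}}\le2 .
\]
The first test gives $\sum_tZ_t^2\le V$, so $G_t=I_tZ_t$ for every $t$. The second test then gives
\[
\sum_tX_t\ge\frac\theta4\cdot0.6T-\frac{\theta T}{400}\ge\frac{\theta T}8 .
\]
This contradicts Eq.~\eqref{eq:unlikely}.
\end{proof}

Theorems~\ref{th:upper}, \ref{th:privacy} and \ref{th:lower} establish the table in the introduction.

\begin{remark}
The hard instance does not rely on large differences between the clients. The difference $F_h-F$ is linear in the vectors $p_{h,t}-p_t$, so the proof of Lemma~\ref{lem:hard} gives $\sup\|\nabla f_h-\nabla f\|=O(\sqrt{C/D})$. When $D\gg C$, any one client could solve this instance alone with $O(\kappa)$ evaluations. The additional factor $C$ is due to privacy.
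\end{remark}

\subsection{Convex Objectives}\label{sec:convex}
Without privacy, Problem~\ref{pr:cvx} can be solved with $O(C\log\kappa+\sqrt{C\kappa})$ evaluations \cite{ws,katyusha}. With privacy, the cost again depends on how $D$ compares with $C$.

\begin{theorem}\label{th:convex}
There are absolute constants $c,c'>0$ such that the following hold for Problem~\ref{pr:cvx}.
\begin{enumerate}
\item[(a)] If $D\ge c'C\kappa^5\log(C\kappa)$, then every $\frac12$-private protocol that satisfies Assumption~\ref{as:access} and solves the problem has $Q\ge cC\sqrt\kappa$, even in the anonymous setting.
\item[(b)] Under Assumption~\ref{as:servers}, the problem can be solved with $Q=O(\min\{C\sqrt\kappa,\ C+\delta^{-2}D\kappa^3\})$ in the identified setting, so that the record and the view of each server are $\delta$-private.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:convex}.
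\end{proof}

For constant $\delta$, the optimal cost is therefore $\Theta(C)$ when $D\le C/\kappa^3$, and $\Theta(C\sqrt\kappa)$ when $D\ge c'C\kappa^5\log(C\kappa)$.

\section{Discussion}\label{sec:disc}
In \cite{gv1}, the participation of every client in every cycle is an assumption made for convergence. Our results show that, in high dimension, revealing only the aggregate already forces the cost of full participation. Additional servers, signed weights and secure computation on the uploads cannot lower it. When clients are more numerous than parameters, anonymity helps: a random sign from an unidentified client has a law that depends, up to a negligible error, only on the aggregate.

The lower bounds concern an adversary who sees every state at which a gradient is evaluated. They do not apply when clients evaluate at points that stay hidden, or upload a complete description of their functions. The privacy notion also leaves the aggregate itself unprotected.

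Several ranges remain open. Theorem~\ref{th:lower} needs $D\gtrsim\kappa\log(C\kappa)$, and we have not determined the optimal dependence on $\delta$ as it tends to zero. For convex objectives, we do not know the optimal cost between the two ranges of Theorem~\ref{th:convex}.

\appendix
\section{Convex Objectives}\label{app:convex}
\subsection{Proof for Theorem~\ref{th:convex}(a)}
\begin{proof}
Let $T=\lfloor\sqrt\kappa/9\rfloor$. By Claim~\ref{cl:C} we may assume $T\ge300$. Suppose that $Q\le nT/10$, and put
\[
\tau=\frac1{8T^{3/2}},\qquad\mu=\frac1{8T^2},\qquad\theta=\frac{\mu\tau}{10\sqrt C}.
\]

\emph{The instance.} Draw $T$ independent ballots and, independently, uniformly random orthonormal vectors $a_1,e_1,\dots,a_T,e_T\in\R^D$. Define $p_t$ and $v_t$ by Eq.~\eqref{eq:keys}, and let $p_t^\pm=\bar\theta a_t\pm\theta e_t$. The family $(p_t,v_t)_{t\le T}$ is again uniformly random and orthonormal. Put $y_0=T^{-1/2}$ and $y_t=\ip{p_t}x$. Let $\varphi$ be the $C^2$ function that vanishes on $(-\infty,2\tau]$ and has $\varphi''(a)=\min\{1,(a-2\tau)/\tau\}$ for $a\ge2\tau$. Define
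\[
F_h(x)=\frac\mu2\|x\|^2+\sum_{t=1}^T\sum_\pm\Big(\frac12\pm\frac{C\sigma_{h,t}}{2m}\Big)\varphi\big(y_{t-1}-\ip{p_t^\pm}x\big).
\]
The aggregate is $F=\frac\mu2\|x\|^2+\sum_t\varphi(y_{t-1}-y_t)$, and $\mu I\preceq\nabla^2F\preceq(4+\mu)I$.

The difference $F_h-F$ is a combination, with coefficients of size at most $\sqrt C$, of the functions
\[
J_t=\varphi\big(y_{t-1}-\ip{p_t^+}x\big)-\varphi\big(y_{t-1}-\ip{p_t^-}x\big).
\]
On the unit ball the two arguments differ by at most $2\theta$. Their gradients have norm at most $\sqrt2$ and are $2\theta$ apart. Since $\varphi''$ lies in $[0,1]$ and is $(1/\tau)$-Lipschitz, $\|\nabla^2J_t\|\le4\theta/\tau+6\theta\le5\theta/\tau$. Hessians with $t$ of the same parity act on orthogonal subspaces, so
\[
\|\nabla^2(F_h-F)\|\le10\sqrt C\,\theta/\tau=\mu .
\]
Hence the functions $f_h=F_h/5$ are convex on $\mathcal X$ and form an instance of Problem~\ref{pr:cvx}.

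The point $T^{-1/2}\sum_tp_t\in\mathcal X$ has $F=\mu/2$. If $y_T\le\tau$, the increments $y_{t-1}-y_t$ have mean at least $7\tau$. Jensen's inequality then gives $F\ge T\varphi(7\tau)\ge T(4\tau)^2/2=\mu$. Since $\mu/10>1/\kappa$, a successful output has $y_T>\tau$.

\medskip\emph{The simulated execution.} Put $i_0=1$ and $i_t=\min\{i\ge i_{t-1}:\ip{a_t}{x_i}\ge\tau/2\}$. Define the stages, $I_t$ and $s_t$ as in Theorem~\ref{th:lower}. In the simulated execution, stage $t$ is answered using only the quadratic term and the first $t$ links of $F_h$. Queries with $i\ge i_T$ are answered from $F_h$.

The states with $i\le i_{t-1}$ depend only on the coins and on data with index below $t$. By Eq.~\eqref{eq:sphere}, except with probability $4T(Q+1)e^{-D\tau^2/64}$, all such states satisfy $|\ip{a_t}{x_i}|<\tau/4$ and $|\ip{e_t}{x_i}|<\tau/4$, for every $t$. Call the execution typical in this case.

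In a typical execution, a state with $i_{t-1}\le i<i_t$ has $y_t<\tau/2+\theta\le\tau$, and $|\ip{p_j^\pm}{x_i}|<\tau/2$ for all $j>t$. So every omitted link vanishes near it, and it has $y_T\le\tau$. A typical simulated execution therefore coincides with the true one, and every stage ends if it succeeds.

\medskip\emph{The test.} We test whether $|\ip{v_t}{x_i}|\le\theta\tau/4$ for all $t$ and $i$. Under the uniform instance, given the coins and the keys, each $v_t$ is uniform in a subspace of dimension at least $D/2$. So the test fails with probability at most $2T(Q+1)e^{-D\theta^2\tau^2/64}$. We have $(\theta\tau)^{-2}=O(C\kappa^5)$. For large $c'$, this probability and the probability of an atypical execution are each at most $0.01$.

By privacy, the execution on $(f_1,\dots,f_C)$ is typical, succeeds and passes the test with probability at least $2/3-1/2-0.02>0.14$. On this event, for every $t$,
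\[
\bar\theta\,b_t\ip{e_t}{x_{i_t}}=\ip{v_t}{x_{i_t}}+\theta\ip{a_t}{x_{i_t}}\ge\theta\tau/4>0 .
\]
Let $X_t$ indicate that $I_t=1$ and $\ip{e_t}{x_{i_t}}$ has sign $b_t$ in the simulated execution. At most $T/10$ stages have $I_t=0$ on the event above, so $\sum_tX_t\ge0.9T$ with probability more than $0.14$.

On the other hand, condition on the coins, all $a_j,e_j$, and the first $t-1$ ballots. Then $I_t$ and, when $I_t=1$, the state $x_{i_t}$ are functions of $s_t$. By Lemma~\ref{lem:ballot}, the conditional mean of $X_t$ is at most $0.6$. Chebyshev's inequality for the resulting martingale gives $\Pr(\sum_tX_t\ge0.9T)\le3/T\le0.01$, a contradiction.
\end{proof}

\subsection{Proof for Theorem~\ref{th:convex}(b)}
\begin{proof}
With exact gradients, the accelerated method of \cite{lan} queries only points of $\mathcal X$ and has error $O(1/K^2)$ after $K$ steps. Running it with aggregation steps costs $O(C\sqrt\kappa)$ and reveals only values of $\nabla f$.

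For the other bound, put $K=\lceil12\kappa\rceil$, $\nu^2=1/(12\kappa D)$ and $M=\lceil K/(\delta^2\nu^2)\rceil$. Obtain $\nabla f(0)$ by one aggregation step, and set $x_0=0$. At step $k=0,\dots,K-1$, let $U_k$ be the average of $\nabla f_h(x_k)-\nabla f_h(0)$ over $M$ sampled clients. Release $Y_k=U_k+\mathcal N(0,2\nu^2I)$, and let $x_{k+1}$ be the projection of $x_k-\frac12(\nabla f(0)+Y_k)$ onto $\mathcal X$. Output the average $\bar x$ of $x_1,\dots,x_K$.

The cost is $C+2MK=O(C+\delta^{-2}D\kappa^3)$. Since $\sum_k\E\|U_k-\bar U_k\|^2\le K/M\le\delta^2\nu^2$, Lemma~\ref{lem:gauss} gives privacy.

With exact decoding, the error $\xi_k=\nabla f(0)+Y_k-\nabla f(x_k)$ has conditional mean zero and second moment at most $1/M+2D\nu^2$. For a minimizer $x^*$, smoothness, convexity and the optimality condition of the projection give
\[
f(x_{k+1})-f(x^*)\le\|x_k-x^*\|^2-\|x_{k+1}-x^*\|^2+\tfrac12\|\xi_k\|^2-\ip{\xi_k}{x_k-x^*}.
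\]
Averaging over $k$ yields $\E f(\bar x)-f(x^*)\le1/K+1/(2M)+D\nu^2\le1/(4\kappa)$. By Markov's inequality, and allowing for a decoding failure, the protocol succeeds with probability at least $0.74$.
\end{proof}

\end{document}
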